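# One Ordering for Multivariate Microaggregation at All Group Sizes up to K: A Tight K^{1/2+o(1)} Bound

Claude

*Autonomous unpublished manuscript*

**Abstract -** Univariate data need to be sorted only once. For every minimum group size k, a shortest path then cuts the sorted list into an optimal microaggregation. We determine how much of this survives for multivariate data under the sum of squared errors. Given a data set and a bound K, a deterministic polynomial-time algorithm finds one ordering on which the shortest path is within a factor K^{1/2+o(1)} of optimal for all k ≤ K simultaneously. Group sizes are never relaxed, and the factor is independent of the dimension and of the number of records. When the dimension is unrestricted, the exponent 1/2 is best possible, even for serving only the sizes K−1 and K. In the plane, a factor of order K^{1/4} is already unavoidable.

**Index Terms -** Microaggregation, statistical disclosure control, multivariate sorting, shortest paths, simultaneous approximation.

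## 1. INTRODUCTION

Microaggregation protects a data set by replacing each record with the mean of a group of at least k records. Hansen and Mukherjee [1] solved the univariate problem exactly by sorting the values and computing a shortest path. Their sorted order does not depend on k.

The multivariate problem is NP-hard [3]. The conclusion of [1] suggests sorting multivariate records along an axis, and later heuristics apply the shortest path to orders obtained from neighbor searches or tours [4], [5]. This raises the question of whether multivariate data have any order that can play the role of the sorted order.

We show that the worst-case price of using one order for all k ≤ K is K^{1/2+o(1)}. The shortest path is essential to this bound, because nested partitions can be forced to lose a factor of order K.

Earlier guarantees treat one k at a time. For squared errors they include factors O(k³) [6], O(k²) [7] and O(k) [8], and a constant factor when undersized groups are allowed [9]. For unsquared distances, Svitkina [10] obtained a constant factor. Our concern is the restriction to a common order, and we make no optimality claim for a single k. Locality-sensitive orderings [16] also imitate sorting, but use many orders, in a number that grows with the dimension.

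The construction borrows several ideas:

- geometrically growing budgets, from hierarchical clustering [12];
- the classification of connections by the flow they carry [13];
- a greedy choice of centers [15];
- Svitkina's reduction to capacitated facility location [10];
- repeated ball growing on several classes of edges at once [14], [17].

Section 2 defines the problem and states the prior results we use. Section 3 develops the algorithm. Section 4 gives matching worst-case examples, and Section 5 concludes.

## 2. THE PROBLEM AND PRIOR RESULTS

Let X be a multiset of n records in R^d, and let 2 ≤ K ≤ n. The loss SSE(G) of a group is the sum of the squared distances of its records from their mean. Let OPT_k be the least total loss of a partition into groups of at least k records. For an ordering of X, let SP_k be the same minimum when the groups must be intervals. Both quantities are nondecreasing in k.

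**Result 1** [2]. Splitting a group does not increase the loss. Hence both minima are attained with groups of between k and 2k−1 records.

**Result 2** [1], [4]. For any ordering, a partition attaining SP_k can be found in polynomial time as a shortest path.

**Result 3** [11]. Metric facility location with unit-demand clients, arbitrary opening costs and arbitrary hard capacities has a deterministic polynomial-time constant-factor approximation.

Put a = ⌈√K⌉ and T = ⌈log₂K⌉+2. Let ρ be an integer of order 2^{√(T log T)}, with a sufficiently large leading constant. The letter C denotes absolute constants, and **A ≲ B means A ≤ ρ^C B**. This notation absorbs fixed powers of T and hides only a factor K^{o(1)}.

Let r_m(x) be the distance from x to its m-th nearest record, counting x itself. Put W_m = Σ_x r_m(x)². Then

W_k ≤ 4k·OPT_k, and W_m ≤ 8·OPT_k for m ≤ ⌈3k/4⌉. (1)

To see this, let x lie in an optimal group G with fewer than 2k records. The first bound follows from r_k(x)² ≤ diam(G)² ≤ 2 SSE(G). For the second, at least a quarter of G is at distance at least r_m(x) from x, and Σ_{x,y∈G}|x−y|² = 2|G| SSE(G).

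## 3. A SORTING ALGORITHM

We first gather the records into *atoms* of at least a records. We then concatenate atoms into longer and longer strings.

A short interval can be repaired in two ways. It can borrow records along its string, paying for each record at every gap crossed. Alternatively, two neighboring intervals can be merged, which costs about k times their squared gap and frees many records.

Each round multiplies our bound on the sum of squared gaps by about ρ. It also divides the weight of the unresolved shortages by about ρ. The product therefore stays almost constant, and balancing the two repairs gives the factor √k.

### 3.1 Atom Construction

**Theorem 1.** In polynomial time, X can be partitioned into internally ordered atoms, each with at least a records and with its own distinct position, such that:

(i) the position p(x) of the atom containing x satisfies |x−p(x)| ≲ r_a(x);

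(ii) every concatenation of the atoms has SP_k ≲ W_k for all k ≤ a.

*Proof:* We first build nested partitions P_j whose parts have diameter at most D_j = (CT)^j. For very negative j, the parts are the classes of equal records.

Given P_j, form a graph on its parts. Two parts are adjacent if they contain records within distance D_j. Let N(v) be the number of records in the closed neighborhood of v, truncated at a. Say that v has *class c* if 2^{c−1} < N(v) ≤ 2^c. For each class c, from the largest down, do the following.

1. While some vertex of class c has an entirely unassigned closed neighborhood, make that neighborhood a new cluster.
2. Add each unassigned vertex adjacent to a cluster to such a cluster. Do this twice.
3. Merge the pairs of a maximal matching of adjacent new clusters. Merge each unmatched new cluster that has an adjacent cluster into one such cluster, which is necessarily old or matched.

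After this stage, every cluster has more than 2^{c−1} records. Every vertex v of class c is assigned, and so are its neighbors. If the cluster of v is old or was merged in step 3, it has more than 2^c records. Otherwise it contains the closed neighborhood of v. In both cases it has at least N(v) records.

Each stage adds O(1) to the graph diameters of the clusters. The final clusters therefore have Euclidean diameter at most D_{j+1}, and they form P_{j+1}. Taking the least j with D_j ≥ r_m(x) gives the following.

(2) For m ≤ a, each x lies in a part with at least m records and diameter ≲ r_m(x).

If r_m(x) = 0, the class of records equal to x serves.

Order X so that all parts are intervals. The *level* of two consecutive records is the least j at which they share a part, or −∞ if they are equal. Given an interval Y and m ≤ |Y|, call the intersections of parts with Y *traces*, and call the minimal traces with at least m records *cores*. Between each two consecutive cores, cut Y at a pair of largest level. Each resulting interval contains one core.

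A trace containing the pair at a cut meets both neighboring cores, by the choice of the cut. Since traces are nested or disjoint, it contains both. Consequently, a trace with at least m records that contains x also contains the core of the interval of x.

Apply this procedure with Y = X and m = a. The intervals are the atoms, and the position of an atom is any record of its core. Now (2) gives (i).

For k ≤ a, apply the procedure again to each atom, with m = k. The part given by (2) either lies inside the atom of x, or crosses a cut and contains that atom's core. Its trace therefore has at least k records. Hence x is within distance ≲ r_k(x) of every record in the core of its new interval. This proves (ii). ∎

From now on, **each record x is placed at p(x)**, and primes denote quantities measured there. For any partition, each of the original and displaced losses is at most twice the other plus 2Σ|x−p(x)|². This additive term is ≲ W_a.

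For m ≥ a we also have r′_m(x) ≲ r_m(x), because each of the m nearest records y of x has r_a(y) ≤ 2r_m(x).

A *link* is a pair of atoms, and its *cost* is its squared length. A *star* is an atom together with zero or more links from it.

For each m with a ≤ m ≤ K, we partition the atoms into a family Z_m of stars. Scan the atoms u by increasing r′_m(u), and make u a center if no earlier center is within 2r′_m(u). Link every other atom to its nearest center. A center u receives all atoms within r′_m(u), so every star has at least m records. Each link from a noncenter u has length at most 2r′_m(u), so

cost(Z_m) ≤ 4W′_m/a ≲ W_m/a. (3)

### 3.2 Joining Strings

A *string* is a sequence of atoms. Its *variation* is the maximum of Σ|u_{j+1}−u_j|² over all subsequences u_1, u_2, …. We maintain a partition of the atoms into strings and write V for their total variation. Strings are only concatenated, never split or rearranged.

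**Theorem 2.** Suppose links of total cost E connect the strings into rooted trees of depth at most D. Each tree can be concatenated into one string so that the new total variation is at most 5(4D+1)(V+E).

*Proof:* List each tree in preorder. Order the children of a string by the positions at which their links attach to it.

Fix a subsequence of the result. Two consecutive members are connected through the tree by at most 2D links and 2D+1 jumps within strings. By Cauchy–Schwarz, their squared distance is at most 4D+1 times the sum of the squared lengths of these steps. Each link is used at most twice overall, since subtrees are intervals.

To count the jumps within a string S, project every atom of its tree to S:

- atoms of S project to themselves;
- atoms in the subtree of a child project to that child's attachment point;
- all other atoms project to the end in S of the link to its parent.

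Every jump in S joins the projections of consecutive members of the subsequence. Along the order, the projection is first constant, then runs monotonically through S twice, and is then constant again. Each of the two runs and each of the three transitions contributes at most the variation of S. ∎

We use two joining operations. The first is **covering** by a family of stars.

Choose a maximal subfamily whose stars touch pairwise disjoint sets of strings, and connect the strings touched by each chosen star. Every other touched string is within two links of one of these trees. Attach it by breadth-first search. The trees have depth at most 3, so the new variation is at most 65(V+E), where E is the cost of the family. Every touched string becomes part of a string containing an entire star of the family.

The second operation is **contraction**. Call a string *giant* if it has at least 4K² records. A directed link is *settled* if its ends lie in the same string, or if its head lies in a giant string. Once settled, it remains so.

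**Theorem 3.** Given directed links of total cost E with positive weights, the strings can be joined in polynomial time so that:

(i) the new variation is at most Cρ(V+E);

(ii) at most a fraction CT/ρ of the weight remains unsettled.

*Proof:* Form the undirected graph of links on the strings, deleting loops and adding the weights of parallel links. Call a vertex *crowded* if its ball of radius ρ has at least 4K² vertices.

Take a maximal disjoint family of such balls, and extend them by breadth-first search for ρ more steps. This gives trees of depth at most 2ρ. Each has at least 4K² records, and together they contain all crowded vertices. Call them the *giant trees*.

In the remaining graph, choose an endpoint of a heaviest edge. Let w(j) be the total edge weight inside its ball of radius j. This vertex is not crowded, so w(ρ) ≤ 16K⁴w(1). Hence some j with 1 ≤ j < ρ satisfies

w(j+1) ≤ (1+CT/ρ) w(j).

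Remove that ball as a cluster and repeat, treating isolated vertices as clusters. The edges leaving a removed ball weigh at most w(j+1)−w(j). The edges between clusters therefore carry at most a fraction CT/ρ of the total weight.

Finally, attach each cluster adjacent to a giant tree to one such tree. An unsettled link has its head in an unattached cluster, so it is an edge between clusters. All trees have depth O(ρ), and Theorem 2 gives (i). ∎

### 3.3 Plans and Partitions

Suppose every current string has at least 3k/4 records, and call these strings *cells*. Let c(A,B) be the least cost of a link between distinct cells A and B, and let c(A) = min_B c(A,B).

A *plan for k* consists of a set of cells, called *hubs*, and a multiset of directed links between different cells, called *transfers*. Every cell A that is not a hub must satisfy

|A| + (transfers into A) − (transfers out of A) ≥ k. (4)

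The cost of a plan is the cost of its transfers plus k·c(A) for each hub A. If there is only one cell, we use the empty plan.

**Theorem 4.** A plan of cost at most C·OPT′_k can be found in polynomial time.

*Proof:* In each group of an optimal partition, choose a record nearest to the mean as the anchor. Make a transfer from each record to its anchor whenever they lie in different cells. These transfers cost at most 4·OPT′_k, and every cell containing an anchor satisfies (4).

Make the other cells hubs. Each sends at least 3k/4 transfers, each of cost at least c(A). The resulting plan therefore costs at most C·OPT′_k.

To compute a plan, use the shortest-path metric defined by c(A,B). At each cell A, place:

- max(k−|A|, 0) clients;
- a free facility of capacity max(|A|−k, 0);
- a facility of unlimited capacity and opening cost k·c(A).

Decomposing the transfers of a plan into paths gives a facility location solution of no greater cost. Conversely, routing the assignments of a solution along shortest paths gives a plan of the same cost. Apply Result 3. ∎

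The cells remain intervals in the final order. The *gap* between consecutive cells is the distance between their facing atoms.

**Theorem 5.** Let A_1, …, A_N be the cells in their final order, with total variation V and gaps δ_j between A_j and A_{j+1}. Let f_j be integers, with f_0 = f_N = 0, and let some gaps be *marked*. Suppose every A_j has at least 2k records, or borders a marked gap, or satisfies |A_j|+f_{j−1}−f_j ≥ k. Then

SP′_k ≤ C( kV + Σ_j |f_j|δ_j² + k Σ_{marked} δ_j² ).

*Proof:* Delete every boundary that is marked or has |f_j| ≥ k/4. Shift each other boundary so that f_j records pass from A_j to A_{j+1}, with negative values meaning the opposite direction.

An interval formed from two or more cells has at least 3k/2−k/2 = k records. An interval formed from one cell has at least k records by hypothesis. Split these intervals into groups of between k and 2k−1 records.

Each group meets O(1) cells and contains a record that crossed no shifted boundary. Bound the loss of the group by the squared distances to that record. Each such squared distance is at most C times the sum of:

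- the squared diameters of the group's pieces within cells;
- the squared deleted gaps inside the group;
- for a record that crossed a shifted boundary, the squared gap it crossed.

The pieces of one cell are disjoint intervals, so their squared diameters sum to at most its variation. The total loss is thus at most C(kV + kΣ_{deleted}δ_j² + Σ|f_j|δ_j²). An unmarked deleted boundary has k ≤ 4|f_j|, which completes the proof. ∎

### 3.4 The Algorithm

Put q = C₁T²ρ and γ = C₂T³/ρ, for sufficiently large integer constants C₁ and C₂. The leading constant of ρ is chosen so that γ ≤ ρ^{−1/2}. Round i has *budget* β_i = q^i.

A *job* consists of a starting round s, a power of two θ ≤ 2√K, a size k with 2a < k ≤ min(K, θ²), and a plan for k of cost at most θβ_s. Its cells are the strings at the start of round s. Let t be the first round with β_t ≥ θβ_s, and let L be the least integer with γ^L ≤ 1/θ. The job has two phases.

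*Pairing, in rounds s, …, t.* A cell is *due* in round i if it is a hub or receives at least θβ_s/β_i transfers. The algorithm gives every due cell a neighbor in its string. By round t, all hubs and all receiving cells are due.

At the end of round t, let h(A) be the smallest gap between such a cell A and a neighbor in its string. Discard the transfers into cells that were due in round s. Give every other transfer the weight h(A)², where A is its receiving cell.

*Routing, in rounds t+1, …, t+L.* The unsettled transfers take part in contractions.

**Algorithm: SORT**

**Input:** The records X and the bound K.

**Output:** One ordering of X.

**Complexity:** Polynomial in the input length.

**Procedure:**

1. Construct the atoms and the families Z_m. Make each atom a string.
2. For increasing i, perform round i:
   - (a) For each θ, find the largest k in the range above such that all strings have at least 3k/4 records and the plan from Theorem 4 costs at most θβ_i. If there is such a k, start that job.
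   - (b) Cover by Z_m for the largest m, if any, with cost(Z_m) ≤ β_i.
   - (c) For every pairing job, and each of its due cells that is still a string by itself, take a cheapest link to another cell. Cover by all these links together.
   - (d) For every routing job with unsettled transfers, rescale their weights to total 1. Contract all these transfers together.
3. Concatenate the remaining strings in any order.

For sufficiently negative i, no link is affordable and the strings do not change. We may therefore regard the rounds as starting at −∞. We stop when β_i exceeds (ρK)^C·SSE(X), for a sufficiently large C. Data with SSE(X) = 0 are trivial.

### 3.5 The Information Loss

**Theorem 6.** At the start of round i, V ≤ β_i. Every completed job with parameters s, θ, k gives SP′_k ≲ θ²β_s in the final order.

*Proof:* Each round starts O(T) jobs, and each job lasts O(T) rounds. Thus O(T²) jobs are active at once.

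Consider the links of one job in step (c). Each transfer into A costs at least c(A), so the cells due because of transfers contribute at most β_i. The hubs contribute at most θβ_s/k ≤ β_i, since k > 2a ≥ θ. In step (d), the transfers of one job cost at most θβ_s ≤ β_i.

Two coverings and one contraction therefore leave variation at most CT²ρβ_i ≤ β_{i+1}. This proves the first claim by induction.

Step (d) has total rescaled weight O(T²). By Theorem 3, each routing round leaves at most a fraction γ of each job's unsettled weight. Also L ≤ T/log₂ρ+1 and qγ = C₁C₂T⁵, so

(qγ)^L ≲ 1, and q^L = (qγ)^L γ^{−L} ≲ θ. (5)

Fix a job. We construct marks and flows for Theorem 5, whose first term is at most kβ_s ≤ θ²β_s. Call a cell a *source* if it borders a marked gap or has at least 2k records. Theorem 5 allows a source to send any amount of flow. To *open* a cell A means to mark a bordering gap of length h(A), at cost k·h(A)².

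*Pairing.* Every cell due in round i has a neighbor by the end of that round. Each gap borders two cells, so

Σ_{A due in round i} h(A)² ≤ 2β_{i+1}.

Open the cells due in round s, which include all hubs. This costs at most 2kβ_{s+1} ≲ θ²β_s.

A cell first due in round i > s receives fewer than θβ_s/β_{i−1} transfers. The transfers into all cells first due in that round therefore weigh at most 2q²θβ_s. Summing over the pairing rounds, the total weight w of the retained transfers satisfies w ≲ θβ_s.

*Routing.* For 1 ≤ j ≤ L, let batch j consist of the retained transfers that are settled at the end of round t+j and belong to no earlier batch. Its weight is at most γ^{j−1}w. The strings at the end of that round have total variation

V_j ≤ β_{t+j+1} ≲ q^j θβ_s.

Put F = ⌈θ/q^j⌉. In each of these strings, consider the transfers of batch j that it receives.

Suppose there are fewer than F. For each, send one unit along the string to its receiving cell, starting from its sending cell if that lies in the same string. Otherwise the string is giant. It then contains a cell with at least 2k records, or it contains more than 2K cells. In the latter case, marking its smallest gap costs at most its variation. Either way it has a source, from which we send the unit.

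Suppose instead that there are at least F. List them by the position of their receiving cells, and divide the list into consecutive blocks of between F and 2F−1 transfers. In each block, open the receiving cell with least h(A) and supply the whole block from it. This opening costs at most k/F times the weight of the block. Each gap is spanned by at most one block.

In all cases, fewer than 2F units of batch j cross any gap. The flows and marks for the batch therefore cost at most

(2F+1)V_j + kγ^{j−1}w/F ≲ (θ+q^j)θβ_s + q^jγ^{j−1}θ²β_s ≲ θ²β_s,

by (5). There are O(T) batches.

*Remaining transfers.* Those unsettled after round t+L weigh at most w/θ ≲ β_s. Open their receiving cells, at cost ≲ θ²β_s.

Add the flows of all batches. A cell that is not a source is not a hub. It gains one unit for each transfer into it and loses at most one for each transfer out of it. By (4), the hypothesis of Theorem 5 holds, and the claimed bound follows. ∎

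**Theorem 7 (main theorem).** There is a function Λ(K) = 2^{O(√(T log T))} = K^{o(1)} such that, for every X ⊂ R^d and every K with 2 ≤ K ≤ n, the single ordering returned by SORT satisfies

- SP_k ≤ Λ(K)·√k·OPT_k for all k with 2⌈√K⌉ < k ≤ K;
- SP_k ≤ Λ(K)·k·OPT_k for all k ≤ min(K, 2⌈√K⌉).

In particular, SP_k ≤ K^{1/2+o(1)}·OPT_k for all k ≤ K simultaneously.

*Proof:* For k ≤ a, use Theorem 1(ii) and (1).

Let a < k ≤ 2a. After the first round with β_i ≥ cost(Z_k), all strings have at least k records. By (3) and Theorem 6, their variation is V ≲ W_k/a. Splitting them into groups of between k and 2k−1 records gives SP′_k ≤ 2kV ≲ W_k. Returning to the original records gives SP_k ≲ W_k+W_a ≲ k·OPT_k.

Let k > 2a, and choose a power of two θ with √k ≤ θ < 2√k. By (1), W_a ≤ 8·OPT_k, so OPT′_k ≲ OPT_k. For m = ⌈3k/4⌉, (1) and (3) give cost(Z_m) ≲ OPT_k/θ.

There is therefore a round s with β_s ≲ OPT_k/θ at whose start both tests of step (a) succeed for k. That is, all strings have at least m records, and the plan from Theorem 4 costs at most θβ_s.

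This round starts a job with parameter θ and some size k* ≥ k. By (5), the job ends at a budget ≲ θ²β_s, before the algorithm stops. Theorem 6 gives

SP_k ≲ SP′_{k*} + W_a ≲ θ²β_s + OPT_k ≲ √k·OPT_k.

If cost(Z_k) = 0 in the second case, or OPT_k = 0 in the third, the same arguments apply to arbitrarily early rounds and show that SP′_k = 0. ∎

### 3.6 Complexity

Assume rational input, and let δ be the least positive distance between records. The partitions P_j change only while D_j is between δ and CT·diam(X). Rounds with 2√K·β_i < δ² change nothing. The numbers of levels and rounds that must be executed are thus polynomial in the input length.

Each round solves O(K) facility location instances of polynomial size and performs polynomially many graph searches. All geometric comparisons can be made on squared distances. SORT is therefore deterministic and polynomial. Afterwards, Result 2 gives the partition for any k ≤ K.

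## 4. WORST-CASE RESULTS

**Theorem 8.** For every k ≥ 9 there is a data set of O(k^{3/2}) records in dimension ⌊√k⌋, with OPT_{k−1} = 0 < OPT_k, on which every ordering satisfies

SP_{k−1} > 0 or SP_k ≥ (√k/64)·OPT_k.

In each fixed dimension d ≥ 2, the same holds with the factor Ω(k^{(d−1)/(2d)}).

*Proof:* Let t = ⌊√k⌋. Place k+t records at the origin and k−1 records at each of t orthonormal vectors, called *leaves*. Then OPT_{k−1} = 0 < OPT_k. Giving each leaf one record from the origin shows that OPT_k ≤ t.

Suppose SP_{k−1} = 0. Every location has fewer than 2(k−1) records, so its records form one block of the ordering. After reversing the order if necessary, the first ⌈t/2⌉ blocks are leaves.

Take any partition into intervals of at least k records. In each group choose a most frequent location, and call the records from other locations *strays*. Let μ be the total number of strays. Distinct locations are at distance at least 1, and

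SSE(G) = (1/(2|G|)) Σ_{x,y∈G}|x−y|².

Hence the total loss is at least μ/2.

Suppose μ < k/2. Every group then has more than k/2 records from its chosen location. Each leaf is chosen at most once, and also at least once, since otherwise all its k−1 records would be strays. So, for j ≤ ⌈t/2⌉, the j-th group chooses the j-th block.

That group ends at position at least jk, while the block ends at position j(k−1). The group therefore contains at least j strays, and μ ≥ t²/8 ≥ k/32. The bound μ ≥ k/32 also holds when μ ≥ k/2. Thus SP_k ≥ k/64, which proves the first statement.

In dimension d, use as locations the first t+1 points, in lexicographic order, of the nonnegative integer grid with ⌈(t+1)^{1/d}⌉ points per side. Supply each leaf along a monotone grid path from the origin, each location passing one of its own records to the next. No location passes more than t ≤ k−1 records. Thus OPT_k ≤ td(t+1)^{1/d}, while the bound SP_k ≥ k/64 is unchanged. ∎

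Taking k = K shows that the exponent in Theorem 7 cannot be lowered, however much time is spent choosing the order.

The first example also separates shortest paths from hierarchical methods. If a partition for k is obtained by merging the groups of a zero-loss partition for k−1, it has at least t(k−1)/2 strays. Its loss is then at least (k−1)/4 times the optimum.

## 5. CONCLUSIONS

For univariate data, one order is optimal for every group size. In unrestricted dimension, the best factor that one order can guarantee for all sizes up to K is K^{1/2+o(1)}. Such an order can be found in polynomial time, and every resulting group meets its size requirement in full.

The result is asymptotic. The hidden factors are large, and we do not claim that SORT improves on existing heuristics at practical values of k. Three questions remain open: whether the factor K^{o(1)} can be removed, whether one order can achieve k^{1/2+o(1)} for every k without a prescribed K, and whether (d−1)/(2d) is the correct exponent in fixed dimension d.
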